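\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{result}{Result}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Po}{\mathrm{Poisson}}

\begin{document}

\title{\bf Sharp Distribution-Free Poisson Approximation for Extreme Scores in Round-Robin Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of players whose scores exceed a threshold in a round-robin tournament with independent matches, where a better result for one player is a worse result for the opponent. If the players are equally strong and each exceeds the threshold with probability $p$, this number is within $p(1+2\log(1/p))$ in total variation of the Poisson law with the same mean. The bound holds for every number of players, every threshold and every distribution of the rewards, and the constant $2$ is optimal. For equally strong players we also obtain a second-order expansion, uniform in the reward distribution, which gives the distance asymptotically whenever $p\to0$. For players of arbitrary strengths we give a necessary and sufficient condition for Poisson approximation. Finally, for equally strong players and a fixed constant-sum reward distribution of finite variance, we determine exactly when the known rate $(\log\log n)^2/\log n$ holds at the classical Gumbel thresholds.
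\end{abstract}

\noindent{\it Keywords: Entropy, negative association, order statistics, Stein--Chen method, total variation distance}

\noindent{\it MSC2020: 60F05; 62G32; 05C20; 60C05}

\section{Introduction and Background}

A round-robin tournament is the basic design for ranking $n$ objects by paired comparisons. Its probabilistic study goes back to \cite{Z1929}, and the classical theory is collected in the monographs of \cite{Moon1968} and \cite{D1988}. Every two players $i$ and $j$ meet once and receive random rewards $X_{ij}$ and $X_{ji}$, independently of all other matches. The players are ranked by their scores
$$
s_i(n)=\sum_{j\ne i}X_{ij},
$$
whose ordered values we write as $s_{(1)}(n)\le\dots\le s_{(n)}(n)$.

Work on the largest scores has relied on their negative dependence. For games without draws, \cite{H1963} proved the inequality
\begin{equation}\label{eq:huber}
\mP\bigl(s_{(n)}(n)\le z\bigr)\le\prod_{i=1}^n\mP\bigl(s_i(n)\le z\bigr)
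\end{equation}
and used it to locate the maximal score. \cite{MM2022} extended it to integer rewards. \cite{MR2023} showed, for a much wider class of tournaments, that the scores are negatively associated in the sense of \cite{JP1983}: increasing functions of disjoint sets of scores have nonpositive covariance. (Monotonicity is always meant in the weak sense.) Ties among the largest scores are studied by \cite{MM2024}, \cite{AM2026} and \cite{M2026b}.

The limit laws of the extreme scores were found by \cite{M2022} for chess tournaments. \cite{M2026a} then treated equally strong players with $X_{ij}+X_{ji}=1$ and a fixed reward distribution on a countable subset of $[0,1]$. Let $W_n(t)$ be the number of standardized scores exceeding
\begin{equation}\label{eq:xn}
x_n(t)=\sqrt{2\log n}+\frac{t-\frac12\log(4\pi\log n)}{\sqrt{2\log n}}.
\end{equation}
The main theorem of that paper is that, for fixed $t$,
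\begin{equation}\label{eq:old}
\dtv\bigl(\mathcal L(W_n(t)),\Po(e^{-t})\bigr)=O(r_n),\qquad r_n:=\frac{(\log\log n)^2}{\log n}.
\end{equation}
An intermediate step is the bound $O(\log n/n)$ for the distance to the Poisson law with mean $\E W_n(t)$.\footnote{This step rests on Lemma~2(b) of \cite{M2026a}, which is derived by subtracting two tail expansions whose error terms exceed their difference. For lattice rewards its left side is a step function of the increment, so it does not hold as stated. We do not use that lemma. Our results confirm both the intermediate bound and \eqref{eq:old}.} The argument goes through a normal approximation of the tail of a score. Its constants therefore depend on $t$ and on the reward distribution, and it gives no lower bound.

We show that the Poisson approximation needs no normal approximation, and we determine its error. Theorem~\ref{thm:bound} gives explicit bounds for arbitrary strengths, thresholds and real-valued rewards, provided that the two rewards in a match vary in opposite directions. It yields a necessary and sufficient condition for Poisson approximation. Theorem~\ref{thm:expansion} gives, for equally strong players, the leading term of the error throughout the range in which the error tends to zero, again with no condition on the reward distribution. Theorems~\ref{thm:light} and~\ref{thm:gumbel} concern equally strong players with a fixed constant-sum distribution. They show that our constants are optimal and, among distributions of finite variance, identify those for which \eqref{eq:old} is true.

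The reduction of Poisson approximation to a variance estimate under negative dependence is due to \cite{BHJ1992}, and was applied to tournaments by \cite{M2022,M2026a}. We estimate the variance by entropy. An event of probability $p$ carries at most $\log(1/p)$ units of information about a player's $n-1$ matches, and only one of these is shared with a given opponent. This is the principle behind the proof of Chang's inequality by \cite{IMR2014}; see \cite{GLSS2015} for a related use with overlapping families of variables. For independent indicators, two-sided bounds and second-order terms are classical \citep{BH1984,DP1986}. Our main task is to control the second-order remainder for dependent scores, uniformly in the reward distribution and in the mean.

Section~2 describes the models, Section~3 states the results, and Section~4 gives some numerical values. Section~5 deduces the results from four propositions. Appendix~A collects the tools, and Appendices B--E prove the propositions.

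\section{Model and Additional Notation}

\noindent{\bf Model $G$ (general).}
Let $n\ge2$, let $U_{ij}$, $i<j$, be independent and uniform on $(0,1)$, and put $U_{ji}=1-U_{ij}$. The rewards are
$$
X_{ij}=Q_{ij}(U_{ij}),\qquad i\ne j,
$$
where $Q_{ij}:(0,1)\to\mathbb R$ are arbitrary increasing functions. Player $i$ has a threshold $z_i\in\mathbb R$.

Every tournament with constant sums $X_{ij}+X_{ji}=c_{ij}$ has this form: for $i<j$, let $Q_{ij}$ be the quantile function of $X_{ij}$ and let $Q_{ji}(u)=c_{ij}-Q_{ij}(1-u)$. The model also covers football scoring, with outcomes $(3,0),(1,1),(0,3)$, and incomplete schedules, with $Q_{ij}=Q_{ji}=0$ for an unplayed match.

\medskip
\noindent{\bf Model $E$ (equally strong players).}
This is Model $G$ with all $Q_{ij}=Q$ and all $z_i=z$. Both $Q$ and $z$ may depend on $n$.

\medskip
\noindent{\bf Model $E_0$ (fixed constant-sum distribution).}
This is Model $E$ with $Q$ not depending on $n$, $X_{ij}+X_{ji}=1$ almost surely, and $0<\sigma^2=\Var(X_{12})<\infty$. We put $Y_{ij}=(X_{ij}-\frac12)/\sigma$ and $Y=Y_{12}$, so that $Y$ is symmetric, and we write the threshold as
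$$
z=\tfrac12(n-1)+x\sigma\sqrt{n-1}.
$$
The model of \cite{M2026a} is the case in which $X_{12}$ takes countably many values, all in $[0,1]$.

\medskip
In each model let
$$
I_i=\mathbf 1\{s_i(n)>z_i\},\qquad W=\sum_{i=1}^nI_i,\qquad p_i=\E I_i,\qquad\lambda=\E W.
$$
We assume $\lambda>0$ and define
$$
d_n=\dtv\bigl(\mathcal L(W),\Po(\lambda)\bigr),\qquad
\theta=\frac1\lambda\sum_{i=1}^np_i^2,\qquad
\varepsilon=1-\frac{\Var(W)}{\lambda}.
$$
Here $\dtv$ is the largest difference between the probabilities that two laws give to a set. In Model $E$ all $p_i$ equal $p=\lambda/n$, and $\theta=p$. In Model $E_0$ with $x=x_n(t)$ we have $W=W_n(t)$.

Let $Z\sim\Po(\lambda)$ and $\pi_\lambda(k)=\mP(Z=k)$, and set
$$
K(\lambda)=\frac{\E\bigl|(Z-\lambda)^2-Z\bigr|}{4\lambda},\qquad
\psi(u)=u\log\frac eu,\quad\psi(0)=0.
$$
The function $\psi$ is increasing and concave on $[0,1]$. The function $K$ is positive and continuous, $K(\lambda)\sim\lambda$ as $\lambda\to0$, and $K(\lambda)\to(2\pi e)^{-1/2}$ as $\lambda\to\infty$ by the central limit theorem. Hence $K(\lambda)/(1\wedge\lambda)$ lies between two positive absolute constants.

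We write $\wedge$ and $\vee$ for minimum and maximum, $\Delta g(k)=g(k+1)-g(k)$, and $\overline\Phi$ for the standard normal tail. Sums over $i\ne j$ run over ordered pairs. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Main Results}

\begin{thm}\label{thm:bound}
In Model $E$,
\begin{equation}\label{eq:main}
d_n\le(1-e^{-\lambda})\,p\Bigl(1+2\log\frac1p\Bigr).
\end{equation}
More generally, in Model $G$, with $p_*=\max_ip_i$,
\begin{equation}\label{eq:general}
\frac{\lambda\theta^2}{1+3\lambda}\le d_n\le(1-e^{-\lambda})
\min\Bigl\{p_*\Bigl(1+2\log\frac n\lambda\Bigr),\ \theta+\sqrt{8\theta\log(1/\theta)}\Bigr\}.
\end{equation}
\end{thm}

The second upper bound in \eqref{eq:general} cannot be improved by more than a factor of $4$. To see this, let player 1 lose each match with probability $\mu/(n-1)$ and win it otherwise, and let no other match be played. Choose the thresholds so that $I_1=1$ when player 1 is unbeaten and $I_j=1$ when player $j$ beats player 1. Then $W\ge1$, so $d_n\ge e^{-\lambda}$. As $n\to\infty$ we have $\lambda\to\mu+e^{-\mu}$ and $\lambda\theta\to e^{-2\mu}$. If then $\mu\to\infty$, the second bound is asymptotic to $4e^{-\lambda}$.

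Theorem~\ref{thm:bound} shows that tournaments obey the criterion that \cite{BH1984} established for independent indicators.

\begin{cor}\label{cor:iff}
Along any sequence of tournaments in Model $G$,
$$
d_n\to0\quad\text{if and only if}\quad\frac1{1\vee\lambda}\sum_{i=1}^np_i^2\to0.
$$
In Model $E$, $d_n\to0$ if and only if $p\to0$.
\end{cor}

For equally strong players, the next theorem identifies the error in this entire range.

\begin{thm}\label{thm:expansion}
In Model $E$ with $n\ge4$,
\begin{equation}\label{eq:expansion}
\sum_{k\ge0}\left|\mP(W=k)-\pi_\lambda(k)\Bigl(1-\varepsilon\,\frac{(k-\lambda)^2-k}{2\lambda}\Bigr)\right|
\le C(1\wedge\lambda)\,\psi(p)^2,
\end{equation}
and $p\le\varepsilon\le p(1+2\log(1/p))$. Consequently,
\begin{equation}\label{eq:ratio}
\left|\frac{d_n}{K(\lambda)\,\varepsilon}-1\right|\le C\,p\log^2\frac ep.
\end{equation}
\end{thm}

Thus $d_n\sim K(\lambda)\varepsilon$ whenever $p\to0$, however $\lambda$ and the reward distribution vary with $n$. For light tails we can evaluate $\varepsilon$.

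\begin{thm}\label{thm:light}
In Model $E_0$, suppose that $\E e^{c|Y|}<\infty$ for some $c>0$. If $x\to\infty$ and $x=o(\sqrt n)$, then
$$
\varepsilon\sim2p\log\frac1p,\qquad d_n\sim2K(\lambda)\,p\log\frac1p.
$$
In particular, for $x=x_n(t)$ with $t$ fixed, $\lambda\to e^{-t}$ and $d_n\sim2e^{-t}K(e^{-t})\log n/n$.
\end{thm}

For $x=2\sqrt{\log n}$ we have $\lambda\to0$, so the ratio of the two sides of \eqref{eq:main} tends to one. The constant $2$ in \eqref{eq:main} is therefore optimal, already for the classical win--lose tournament.

Since $\{s_{(n-j)}(n)\le z\}=\{W\le j\}$, these theorems give approximations for the order statistics that are uniform in the threshold. They also give a sharp converse to Huber's inequality \eqref{eq:huber}.

\begin{cor}\label{cor:order}
In Model $E$ with $n\ge4$, let $F(z)=\mP(s_1(n)\le z)$. For all $z\in\mathbb R$ and $0\le j<n$, with $\lambda=n(1-F(z))$,
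\begin{equation}\label{eq:order}
\Bigl|\mP\bigl(s_{(n-j)}(n)\le z\bigr)-e^{-\lambda}\sum_{k=0}^j\frac{\lambda^k}{k!}\Bigr|
\le C\,\frac{j+1}n\log\frac{en}{j+1},
\end{equation}
and
\begin{equation}\label{eq:reverse}
0\le F(z)^n-\mP\bigl(s_{(n)}(n)\le z\bigr)\le\frac{4e^{-2}\log n+C}n.
\end{equation}
The constant $4e^{-2}$ is optimal.
\end{cor}

Finally we return to \eqref{eq:old}, where the exact mean $\lambda$ is replaced by $e^{-t}$.

\begin{thm}\label{thm:gumbel}
In Model $E_0$, fix $t\in\mathbb R$ and put
$$
\delta_n(t)=\dtv\bigl(\mathcal L(W_n(t)),\Po(e^{-t})\bigr),\qquad
\ell(y)=y^{-4}(\log y)(\log\log y)^2.
$$
\begin{enumerate}
\item[(a)] $\delta_n(t)\to0$ if and only if $\mP(Y>y)=o(y^{-4}\log^2y)$ as $y\to\infty$.
\item[(b)] $\delta_n(t)=O(r_n)$ if and only if $\mP(Y>y)=O(\ell(y))$.
\item[(c)] If $\mP(Y>y)=o(\ell(y))$, in particular if $\E Y^4<\infty$, then
$$
\delta_n(t)\sim\frac{e^{-t}}{16}\,\max_k\pi_{e^{-t}}(k)\;\frac{(\log\log n)^2}{\log n}.
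$$
\end{enumerate}
\end{thm}

So the order in \eqref{eq:old} is exact. It comes from the constants in \eqref{eq:xn}, while the dependence between the scores contributes only $O(\log n/n)$. For $n$ independent random walks of length $n$, a finite fourth moment is known to suffice for the Gumbel limit \citep[Example~4.5]{MY2020}.

\section{Numerics}

Table~\ref{tab} evaluates our formulas at $\lambda=1$, where $K(1)=3/(4e)$. No simulation is involved. The first row bounds $d_n$ for every reward distribution in Model $E$. The second is the leading term in Theorem~\ref{thm:light}.

\begin{table}[ht]
\centering
\caption{The bound \eqref{eq:main} and the light-tailed asymptotic value of $d_n$, for $\lambda=1$.}\label{tab}
\medskip
\begin{tabular}{l|llll}
\hline
$n$ & $10^2$ & $10^3$ & $10^4$ & $10^5$\\
\hline
$(1-e^{-1})(1+2\log n)/n$ & 0.0645 & 0.00937 & 0.00123 & 0.000152\\
$3\log n/(2en)$ & 0.0254 & 0.00381 & 0.00051 & 0.000064\\
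\hline
\end{tabular}
\end{table}

For comparison, at $n=10^4$ the approximate mean $n\overline\Phi(x_n(0))$ is about $0.926$, and the distance between $\Po(0.926)$ and $\Po(1)$ is about $0.028$. This agrees with the values of $\delta_n(0)$, between $0.023$ and $0.031$, simulated for chess tournaments by \citet[Table~1]{M2026a}.

\section{Proofs}

For a set $S$ of players, let $W_S=\sum_{k\notin S}I_k$, and let $\mathcal H_S$ be the $\sigma$-field generated by the variables $U_{ik}$ with $i\in S$, $k\neq i$. We begin with a variance estimate and an exact identity.

\begin{pro}\label{pro:var}
In Model $G$,
$$
\theta\le\varepsilon\le\min\Bigl\{p_*\Bigl(1+2\log\frac n\lambda\Bigr),\ \theta+\sqrt{8\theta\log(1/\theta)}\Bigr\}.
$$
\end{pro}
\begin{proof}
See Appendix~\ref{app:var}.
\end{proof}

\begin{pro}\label{pro:stein}
In Model $G$, the variables $w_{ij}$ defined in \eqref{eq:w} below take values in $[0,1]$, are $\mathcal H_{\{i,j\}}$-measurable, and satisfy
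\begin{equation}\label{eq:mass}
\sum_ip_i^2+\sum_{i\ne j}\E w_{ij}=\lambda-\Var(W).
\end{equation}
For every bounded function $g$,
\begin{equation}\label{eq:identity}
\E[\lambda g(W+1)-Wg(W)]
=\sum_ip_i\E\bigl[I_i\,\Delta g(W_{\{i\}}+1)\bigr]
+\sum_{i\ne j}\E\bigl[w_{ij}\,\Delta g(W_{\{i,j\}}+1)\bigr].
\end{equation}
\end{pro}
\begin{proof}
See Appendix~\ref{app:stein}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $\mu>0$, take for $g$ the solution of the Stein equation in Result~\ref{res:stein} of Appendix~\ref{app:aux}, and add $(\mu-\lambda)\E g(W+1)$ to both sides of \eqref{eq:identity}. By \eqref{eq:mass} we recover the bound of \cite{BHJ1992},
\begin{equation}\label{eq:bhj}
\dtv\bigl(\mathcal L(W),\Po(\mu)\bigr)\le\frac{|\lambda-\mu|}{1\vee\sqrt\mu}+\frac{1-e^{-\mu}}\mu\bigl(\lambda-\Var(W)\bigr),
\end{equation}
which is valid also when $\lambda=0$. Taking $\mu=\lambda$ and applying Proposition~\ref{pro:var} gives the upper bounds.

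For the lower bound, couple $W$ and $Z$ so that $\mP(W\ne Z)=d_n$. By Proposition~\ref{pro:var} and the Cauchy--Schwarz inequality,
$$
\lambda\theta\le\E\bigl[(Z-\lambda)^2-(W-\lambda)^2\bigr]
\le\E\bigl[(Z-\lambda)^2\mathbf 1\{W\ne Z\}\bigr]\le\sqrt{(\lambda+3\lambda^2)\,d_n}.
$$
Squaring completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
The quantity in the criterion is $\gamma=(1\wedge\lambda)\theta$. Since $\theta\le1$, \eqref{eq:general} gives
$\gamma^2/4\le d_n\le C(1\wedge\lambda)\theta^{1/3}\le C\gamma^{1/3}$. In Model $E$ we have $p^2\le\gamma\le p$.
\end{proof}

To obtain the second-order term we replace $W_{\{i\}}$ and $W_{\{i,j\}}$ in \eqref{eq:identity} by $Z$. The weights $I_i$ and $w_{ij}$ are concentrated on atypical outcomes, so an unweighted Poisson approximation is not enough. Put
$$
D_S=\dtv\bigl(\mathcal L(W_S\mid\mathcal H_S),\Po(\lambda)\bigr).
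$$

\begin{pro}\label{pro:key}
In Model $E$ with $n\ge4$, for all $i\ne j$,
$$
\E\bigl[I_iD_{\{i\}}\bigr]\le Cp\,\psi(p),\qquad
\E\bigl[w_{ij}D_{\{i,j\}}\bigr]\le\frac{Cp\,\psi(p)^2}n.
$$
\end{pro}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
Let $A\subset\{0,1,\dots\}$ and let $g$ be as in Result~\ref{res:stein} with $\mu=\lambda$. Then
$$
\bigl|\E[\Delta g(W_S+1)\mid\mathcal H_S]-\E\Delta g(Z+1)\bigr|\le\frac{2D_S}{1\vee\lambda}.
$$
In each term of \eqref{eq:identity} we condition on the corresponding $\mathcal H_S$. By \eqref{eq:mass} and Proposition~\ref{pro:key},
\begin{align}
\bigl|\mP(W\in A)-\mP(Z\in A)-\lambda\varepsilon\,\E\Delta g(Z+1)\bigr|
&\le\frac C{1\vee\lambda}\bigl(np^2\psi(p)+np\,\psi(p)^2\bigr)\nonumber\\
&\le C(1\wedge\lambda)\psi(p)^2.\label{eq:second}
\end{align}
Taking second differences in the Stein equation gives
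$$
\Delta^2\mathbf 1_A(k)=\lambda\Delta^2g(k+1)-k\Delta^2g(k)-2\Delta g(k+1).
$$
At $k=Z$ the first two terms on the right cancel in expectation. Hence
\begin{equation}\label{eq:charlier}
\E\Delta g(Z+1)=-\frac12\sum_{k\in A}\bigl(\pi_\lambda(k)-2\pi_\lambda(k-1)+\pi_\lambda(k-2)\bigr)
=-\sum_{k\in A}\pi_\lambda(k)\frac{(k-\lambda)^2-k}{2\lambda^2}.
\end{equation}
As $A$ is arbitrary, \eqref{eq:expansion} follows. The bounds on $\varepsilon$ are those of Proposition~\ref{pro:var}. Finally, \eqref{eq:expansion} gives $|d_n-K(\lambda)\varepsilon|\le C(1\wedge\lambda)\psi(p)^2$. Dividing by $K(\lambda)\varepsilon\ge(1\wedge\lambda)p/C$ yields \eqref{eq:ratio}.
\end{proof}

The remaining proofs use the expansion
\begin{equation}\label{eq:normal}
n\overline\Phi(x_n(t))=e^{-t}\Bigl(1-(1+o(1))\frac{r_n}{16}\Bigr).
\end{equation}
To check it, put $\gamma_n=t-\frac12\log(4\pi\log n)$, so that $x_n(t)^2/2=\log n+\gamma_n+\gamma_n^2/(4\log n)$. By Mills' ratio, the left side of \eqref{eq:normal} equals $e^{-t}\exp(-\gamma_n^2/(4\log n))\,(1+O(\log\log n/\log n))$, and $\gamma_n^2\sim(\log\log n)^2/4$.

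\begin{proof}[Proof of Theorem~\ref{thm:light}]
Put $m=n-1$ and $\tau=x/\sqrt m\to0$. By Result~\ref{res:cramer}, $\log(1/p)\sim x^2/2$. Let
$$
u=\E[I_1\mid U_{12}]/p,\qquad v=\E[I_2\mid U_{12}]/p.
$$
Given $U_{12}$, the indicators $I_1$ and $I_2$ are independent, so $\varepsilon=p-mp\,\Cov(u,v)$. In view of Theorem~\ref{thm:expansion}, both asymptotic formulas follow once we show that
\begin{equation}\label{eq:goal}
-\Cov(u,v)\ge(1-o(1))\tau^2.
\end{equation}

We compare $u$ with an exponential tilt, as in the entropy approach to conditional limit theorems of \cite{C1984}. Let $M(\tau)=\E e^{\tau Y}$, $\rho=e^{\tau Y}/M(\tau)$, and $h(y)=y\log y-y+1$. The matches of player 1 are exchangeable given $I_1=1$. This and Lemma~\ref{lem:entropy} give
$$
\E[uY]=\frac1m\E\Bigl[\sum_{j\ne1}Y_{1j}\Bigm|I_1=1\Bigr]\ge\tau,\qquad
\E h(u)\le\frac{\log(1/p)}m\sim\frac{\tau^2}2.
$$
Since $\log M(\tau)\sim\tau^2/2$, Lemma~\ref{lem:h}(b) yields
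$$
\E(\sqrt u-\sqrt\rho)^2\le\E[\rho\,h(u/\rho)]=\E h(u)-\tau\E[uY]+\log M(\tau)\le o(\tau^2).
$$
By dominated convergence $(\sqrt\rho-1)/\tau\to Y/2$ in $L^2$, and therefore $(\sqrt u-1)/\tau\to Y/2$ in $L^2$. It follows that $((u\wedge4)-1)/\tau\to Y$ in probability. By Lemma~\ref{lem:h}(c) the squares are uniformly integrable, so the convergence holds in $L^2$. In the same way $((v\wedge4)-1)/\tau\to Y_{21}=-Y$ in $L^2$. Thus $-\Cov(u\wedge4,v\wedge4)\sim\tau^2$.

Now write $u=(u\wedge4)+(u-4)_+$, and similarly for $v$. Both parts of $u$ increase with $U_{12}$, and both parts of $v$ decrease. By Result~\ref{res:harris} all four cross-covariances are nonpositive, which proves \eqref{eq:goal}.

For $x=x_n(t)$, Result~\ref{res:cramer} and \eqref{eq:normal} give $\lambda\to e^{-t}$, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:order}]
We may assume $\lambda>0$. If $\lambda\le8(j+1)$, then \eqref{eq:main} bounds the left side of \eqref{eq:order} by $2\psi(p)\le16\psi(p/8)\le16\psi((j+1)/n)$.

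Let $\lambda>8(j+1)$. By negative association (Result~\ref{res:na}),
$$
\mP(W\le j)\le e^j\prod_i\E e^{-I_i}\le\exp\bigl(j-(1-e^{-1})\lambda\bigr)\le e^{-\lambda/2},
$$
and likewise $\mP(Z\le j)\le e^{-\lambda/2}$. This proves \eqref{eq:order} if $\lambda\ge2\log n$. Otherwise we use \eqref{eq:second} and \eqref{eq:charlier} with $A=\{0,\dots,j\}$. Since $\varepsilon\le2\psi(p)$ and $\psi(p)\le\lambda\psi(1/n)$, the error is at most
$$
\frac{\lambda\varepsilon}2\bigl|\pi_\lambda(j)-\pi_\lambda(j-1)\bigr|+C\psi(p)^2
\le\lambda^2e^{-\lambda/2}\psi(1/n)+C\lambda^2\psi(1/n)^2\le C\psi(1/n).
$$
This completes the proof of \eqref{eq:order}.

The left inequality in \eqref{eq:reverse} follows from Result~\ref{res:na}. If $\lambda\ge\log n$, the right one holds because $F(z)^n\le1/n$. If $\lambda<\log n$, then $\psi(p)^2\le C/n$ and $|F(z)^n-e^{-\lambda}|\le C/n$. The term $k=0$ of \eqref{eq:expansion} then gives
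$$
\Bigl|F(z)^n-\mP(W=0)-\tfrac12\lambda e^{-\lambda}\varepsilon\Bigr|\le\frac Cn.
$$
It remains to use $\varepsilon\le(\lambda/n)(1+2\log n-2\log\lambda)$ and $\lambda^2e^{-\lambda}\le4e^{-2}$. For optimality, apply Theorem~\ref{thm:light} with $x=x_n(-\log2)$, for which $\lambda\to2$ and $\varepsilon\sim4\log n/n$.
\end{proof}

Theorem~\ref{thm:bound} reduces Theorem~\ref{thm:gumbel} to an estimate for a single score. Put
$$
G_n(c)=n^2\,\mP\bigl(Y>c\sqrt{n\log n}\bigr).
$$
For fixed $c>0$, the points $y_n=c\sqrt{n\log n}$ satisfy $y_{n+1}/y_n\to1$. Moreover, $n^{-2}$ is of exact order $y_n^{-4}\log^2y_n$, and $r_nn^{-2}$ is of exact order $\ell(y_n)$. Since the tail of $Y$ is monotone,
\begin{equation}\label{eq:translate}
\begin{aligned}
G_n(c)=O(1)&\iff\mP(Y>y)=O(y^{-4}\log^2y),\\
G_n(c)=O(r_n)&\iff\mP(Y>y)=O(\ell(y)),
\end{aligned}
\end{equation}
and the same holds with $o$ in place of $O$.

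\begin{pro}\label{pro:tail}
In Model $E_0$, let $x=x_n(t)$ with $t$ fixed. Suppose that $\lambda=O(1)$ or that $\mP(Y>y)=O(y^{-4}\log^2y)$. Then, for all large $n$,
$$
\tfrac14G_n(2)-n^{-1/10}\le\lambda-n\overline\Phi(x)\le G_n(\tfrac14)+n^{-1/10}.
$$
\end{pro}
\begin{proof}
See Appendix~\ref{app:tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gumbel}]
By Chebyshev's inequality $p\to0$, so $d_n\to0$ by \eqref{eq:main}. Hence $\delta_n(t)\to0$ if and only if $\lambda\to e^{-t}$, and in that case $d_n=O(\log n/n)$. The map $\mu\mapsto\pi_\mu$ is differentiable in $\ell^1$. Its derivative $\pi_\mu(\cdot-1)-\pi_\mu(\cdot)$ has norm $2\max_k\pi_\mu(k)$, by unimodality. So, when $\lambda\to e^{-t}$,
$$
\delta_n(t)=\bigl(\max_k\pi_{e^{-t}}(k)+o(1)\bigr)\,|\lambda-e^{-t}|+O(\log n/n).
$$
Each of the conditions in (a)--(c) implies the hypothesis of Proposition~\ref{pro:tail}. If $\delta_n(t)$ is $o(1)$, respectively $O(r_n)$, then so is $G_n(2)$, by the lower bound there and \eqref{eq:normal}. Conversely, if $G_n(\frac14)$ is $o(1)$, respectively $O(r_n)$, then so is $|\lambda-e^{-t}|$. Together with \eqref{eq:translate}, this proves (a) and (b). In case (c) we have $G_n(\frac14)=o(r_n)$, and hence $e^{-t}-\lambda\sim e^{-t}r_n/16$.
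\end{proof}

\appendix
\section{Auxiliary Results}\label{app:aux}

\begin{result}[{\citealp[Lemma~1.1.1]{BHJ1992}}]\label{res:stein}
For $\mu>0$ and $A\subset\{0,1,\dots\}$, the equation
$$
\mu g(k+1)-kg(k)=\mathbf 1_A(k)-\sum_{l\in A}\pi_\mu(l),\qquad k\ge0,
$$
has a solution with $|g(k)|\le1\wedge\mu^{-1/2}$ and $|\Delta g(k)|\le(1-e^{-\mu})/\mu\le1/(1\vee\mu)$ for all $k\ge1$.
\end{result}

\begin{result}[\citealp{H1960,EPW1967}]\label{res:harris}
Let $f$ be a bounded increasing function and $g$ a bounded decreasing function of the same finite family of independent real random variables. Then $\E[fg]\le\E f\,\E g$.
\end{result}

\begin{result}[{\citealp[Theorem~1]{MR2023}}]\label{res:na}
In Model $G$ the scores are negatively associated. In particular, $\E\prod_if_i(s_i(n))\le\prod_i\E f_i(s_i(n))$ for bounded nonnegative decreasing functions $f_i$.
\end{result}

\begin{result}[{\citealp[Chapter~VIII, Theorem~1]{P1975}}]\label{res:cramer}
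Let $Y_1,Y_2,\dots$ be i.i.d.\ with mean $0$, variance $1$, and $\E e^{c|Y_1|}<\infty$ for some $c>0$. If $1\le x=o(\sqrt m)$, then
$$
\mP(Y_1+\dots+Y_m>x\sqrt m)=\overline\Phi(x)\exp\bigl(O(x^3/\sqrt m)\bigr).
$$
\end{result}

Let $h(u)=u\log u-u+1\ge0$ for $u\ge0$, with $h(0)=1$.

\begin{lem}\label{lem:h}
For all $u,v\ge0$:
\begin{enumerate}
\item[(a)] $(u-1)(1-v)\le h(u)+h(v)$;
\item[(b)] $(1-u)_+^2\le2h(u)$ and $(\sqrt u-1)^2\le h(u)$;
\item[(c)] $(u-4)_+\le4h(u)$ and $|(u\wedge4)-1|\le3|\sqrt u-1|$.
\end{enumerate}
\end{lem}

\begin{proof}
For $0\le s\le1$,
\begin{equation}\label{eq:series}
h(1-s)=\sum_{k\ge2}\frac{s^k}{k(k-1)}\ge e^s-1-s\ge\frac{s^2}2.
\end{equation}
In (a) the left side is symmetric in $u$ and $v$, and is positive only if they lie on opposite sides of $1$. So we may assume that $s=1-v\in[0,1]$. The maximum of $(u-1)s-h(u)$ over $u\ge0$ is attained at $u=e^s$ and equals $e^s-1-s$, which is at most $h(v)$ by \eqref{eq:series}.

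The first part of (b) is contained in \eqref{eq:series}. The second follows from $\log u\ge2(1-u^{-1/2})$. For (c), use $u\le4(\sqrt u-1)^2$ when $u\ge4$, and the factorization $(u\wedge4)-1=((\sqrt u\wedge2)-1)((\sqrt u\wedge2)+1)$.
\end{proof}

The next lemma is the standard superadditivity of relative entropy with respect to a product measure.

\begin{lem}\label{lem:entropy}
Let $V_1,\dots,V_m$ be independent random vectors, and let $A$ be an event of probability $a>0$. Put $u_k=\mP(A\mid V_k)/a$. Then $\sum_k\E h(u_k)\le\log(1/a)$.
\end{lem}

\begin{proof}
The $u_k$ are independent with mean $1$, and $\E h(u_k)=\E[u_k\log u_k]=\E[\log u_k\mid A]$. By Jensen's inequality the sum is at most
$\log\E[\prod_ku_k\mid A]\le\log\bigl(a^{-1}\E\prod_ku_k\bigr)=\log(1/a)$.
\end{proof}

\begin{lem}\label{lem:sym}
Let $A$ and $B$ be events with probabilities $a$ and $b$. Suppose that $\mathbf 1_A$ is a symmetric function of at least $m$ i.i.d.\ variables, one of which is $U$, and that the same holds for $\mathbf 1_B$ with $1-U$ in place of $U$. Then
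$$
-\Cov\bigl(\mP(A\mid U),\mP(B\mid U)\bigr)\le\psi(ab)/m.
$$
\end{lem}

\begin{proof}
We may assume $ab>0$. Put $u=\mP(A\mid U)/a$ and $v=\mP(B\mid U)/b$. By symmetry and Lemma~\ref{lem:entropy}, $\E h(u)\le\log(1/a)/m$ and $\E h(v)\le\log(1/b)/m$. The left side equals $ab\,\E[(u-1)(1-v)]$, so Lemma~\ref{lem:h}(a) bounds it by $ab\log(1/(ab))/m$.
\end{proof}

\section{Proof of Proposition~\ref{pro:var}}\label{app:var}

\begin{proof}
Players with $p_i=0$ contribute nothing and are omitted from the sums. Put $a_{ij}=\E[I_i\mid U_{ij}]$ and $H_{ij}=\E h(a_{ij}/p_i)$. By Lemma~\ref{lem:entropy},
\begin{equation}\label{eq:budget}
\sum_{j\ne i}H_{ij}\le\log(1/p_i)\qquad\text{for each }i.
\end{equation}
Given $U_{ij}$, the indicators $I_i$ and $I_j$ are independent. Also $a_{ij}$ increases and $a_{ji}$ decreases with $U_{ij}$. Therefore
$$
\Gamma_{ij}:=-\Cov(I_i,I_j)=\E[(a_{ij}-p_i)(p_j-a_{ji})]\ge0.
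$$
Since $\lambda\varepsilon=\lambda\theta+\sum_{i\ne j}\Gamma_{ij}$, we get $\varepsilon\ge\theta$.

By Lemma~\ref{lem:h}(a), $\Gamma_{ij}\le p_ip_j(H_{ij}+H_{ji})$. Using \eqref{eq:budget} and then the concavity of $u\log(1/u)$,
$$
\sum_{i\ne j}\Gamma_{ij}\le2p_*\sum_ip_i\log\frac1{p_i}\le2p_*\lambda\log\frac n\lambda.
$$
As $\theta\le p_*$, this is the first upper bound.

For the second, the product in the expectation defining $\Gamma_{ij}$ is positive only if its factors have the same sign, and the two cases are interchanged by swapping $i$ and $j$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{i\ne j}\Gamma_{ij}&\le2\sum_{i\ne j}\E\bigl[(a_{ij}-p_i)_+(p_j-a_{ji})_+\bigr]\\
&\le2\Bigl(\sum_{i\ne j}\Var(a_{ij})\Bigr)^{1/2}\Bigl(\sum_{i\ne j}\E(p_j-a_{ji})_+^2\Bigr)^{1/2}.
\end{align*}
For fixed $i$, the variables $a_{ij}-p_i$ are projections of $I_i-p_i$ onto mutually orthogonal subspaces. So the first sum is at most $\sum_i\Var(I_i)\le\lambda$. By Lemma~\ref{lem:h}(b) and \eqref{eq:budget}, the second sum is at most $2\sum_jp_j^2\log(1/p_j)$. Jensen's inequality with weights $p_j/\lambda$ bounds this by $2\lambda\theta\log(1/\theta)$. Hence $\sum_{i\ne j}\Gamma_{ij}\le\lambda\sqrt{8\theta\log(1/\theta)}$.
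\end{proof}

\section{Proof of Proposition~\ref{pro:stein}}\label{app:stein}

\begin{proof}
Reveal the matches of player $i$ one at a time, and put
$$
\xi_{ij}=\E[I_i\mid U_{ir}:r\le j,\ r\ne i]-\E[I_i\mid U_{ir}:r<j,\ r\ne i].
$$
Then $I_i-p_i=\sum_{j\ne i}\xi_{ij}$. Let $\mathcal F_{ij}$ be generated by all the uniform variables except $U_{ij}$ and $U_{ji}$. We have $\E[\xi_{ij}\mid\mathcal F_{ij}]=0$, and we define
\begin{equation}\label{eq:w}
w_{ij}=-\E[\xi_{ij}I_j\mid\mathcal F_{ij}].
\end{equation}
This variable depends only on the matches of $i$ and $j$, and $|w_{ij}|\le1$. When the other matches are fixed, $\xi_{ij}$ increases and $I_j$ decreases with $U_{ij}$. So $w_{ij}\ge0$ by Result~\ref{res:harris}. For $k\ne i,j$ the indicator $I_j$ is $\mathcal F_{ik}$-measurable, so $\E[\xi_{ik}I_j]=0$. Hence $\E w_{ij}=-\Cov(I_i,I_j)$, which gives \eqref{eq:mass}.

Next, $I_ig(W)=I_ig(W_{\{i\}}+1)$ and $g(W+1)=g(W_{\{i\}}+1)+I_i\Delta g(W_{\{i\}}+1)$. Therefore
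$$
\E[p_ig(W+1)-I_ig(W)]=p_i\E\bigl[I_i\Delta g(W_{\{i\}}+1)\bigr]-\sum_{j\ne i}\E\bigl[\xi_{ij}\,g(W_{\{i\}}+1)\bigr].
$$
In the $j$th term write $g(W_{\{i\}}+1)=g(W_{\{i,j\}}+1)+I_j\Delta g(W_{\{i,j\}}+1)$. Since $W_{\{i,j\}}$ is $\mathcal F_{ij}$-measurable,
$$
-\E\bigl[\xi_{ij}\,g(W_{\{i\}}+1)\bigr]=\E\bigl[w_{ij}\,\Delta g(W_{\{i,j\}}+1)\bigr].
$$
Summing over $i$ proves \eqref{eq:identity}.
\end{proof}

\section{Proof of Proposition~\ref{pro:key}}\label{app:key}

\begin{proof}
Put $L=\log(e/p)\ge1$ and $\eta=\psi(p)=pL$. We treat the two assertions together by letting $(S,w,\beta)$ be either
$$
\bigl(\{i\},\,I_i,\,p\bigr)\qquad\text{or}\qquad\Bigl(\{i,j\},\,w_{ij},\,\frac{\psi(p^2)}{n-3}\Bigr).
$$
In both cases $0\le w\le1$ and $\beta\ge p^2/n$. Since $\psi(p^2)\le2p\eta$ and $n-3\ge n/4$, it suffices to prove
\begin{equation}\label{eq:target}
\E[wD_S]\le C\beta\eta.
\end{equation}

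\medskip\noindent{\it Step 1: removing the weight.}
Let $k,l\notin S$ be distinct, and let $\phi\ge0$ be a bounded increasing function of $(U_{kr},U_{lr})_{r\in S}$. We claim that
\begin{equation}\label{eq:remove}
\E[w\phi]\le\beta\,\E\phi.
\end{equation}
For $w=I_i$ this is Result~\ref{res:harris}, since $I_i$ is a decreasing function of $(U_{ri})_{r\ne i}$.

The weight $w_{ij}$ need not be monotone, but we can bound its conditional expectation by a monotone function. Let
$$
\mathcal G=\sigma(U_{ik},U_{il},U_{jk},U_{jl}),\qquad
\mathcal G'=\sigma(U_{ir}:r\in\{k,l\},\ r<j),
$$
and put $a=\E[I_i\mid\mathcal G']$ and $b=\E[I_j\mid U_{jk},U_{jl}]$. Since $\mathcal G\subset\mathcal F_{ij}$, we have $\E[w_{ij}\mid\mathcal G]=-\E[\xi_{ij}I_j\mid\mathcal G]$. Given $\mathcal G$ and $U_{ij}$, the variables $\xi_{ij}$ and $I_j$ are independent, and $\E[\xi_{ij}\mid\mathcal G,U_{ij}]=\E[I_i\mid\mathcal G',U_{ij}]-a$. Hence
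$$
\E[w_{ij}\mid\mathcal G]
=-\Cov\bigl(\E[I_i\mid\mathcal G',U_{ij}],\ \E[I_j\mid U_{jk},U_{jl},U_{ij}]\bigm|\mathcal G\bigr)
\le\frac{\psi(ab)}{n-3}.
$$
The inequality is Lemma~\ref{lem:sym}. Indeed, once the variables generating $\mathcal G'$ are fixed, $I_i$ is a symmetric function of the remaining matches of player $i$, of which there are at least $n-3$. The same holds for $I_j$ once $U_{jk}$ and $U_{jl}$ are fixed.

Now $\psi(ab)$ is decreasing in $(U_{kr},U_{lr})_{r\in S}$, and $a,b$ are independent with mean $p$. Result~\ref{res:harris} and Jensen's inequality give $\E[\psi(ab)\phi]\le\psi(p^2)\E\phi$. This proves \eqref{eq:remove}. In particular, $\E w\le\beta$.

\medskip\noindent{\it Step 2: the conditional tournament.}
For $k\notin S$ let
$$
q_k=\E[I_k\mid\mathcal H_S]=\E[I_k\mid U_{kr}:r\in S],\qquad\Lambda=\sum_{k\notin S}q_k.
$$
The $q_k$ are i.i.d.\ with mean $p$, and $q_k$ is increasing in $(U_{kr})_{r\in S}$. Given $\mathcal H_S$, the players outside $S$ form a tournament of Model $G$ with all reward functions equal to $Q$ and with thresholds $z-\sum_{r\in S}X_{kr}$. Each of them has at least $n-3$ matches in it, so Lemma~\ref{lem:sym} gives $-\Cov(I_k,I_l\mid\mathcal H_S)\le\psi(q_kq_l)/(n-3)$. Applying \eqref{eq:bhj} to this tournament with $\mu=\lambda$, we obtain
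\begin{equation}\label{eq:DS}
D_S\le\frac{|\Lambda-\lambda|}{1\vee\sqrt\lambda}+\frac V{1\vee\lambda},\qquad
V=\sum_kq_k^2+\frac1{n-3}\sum_{k\ne l}\psi(q_kq_l).
\end{equation}
Here and below, $k$ and $l$ range over the players outside $S$.

\medskip\noindent{\it Step 3: truncation.}
The matches of player $k$ contain $\lfloor(n-1)/|S|\rfloor\ge n/4$ disjoint blocks of size $|S|$. Lemma~\ref{lem:entropy} and symmetry give $\E h(q_k/p)\le4L/n$. Write $q_k=q_k'+q_k''$, where $q_k'=q_k\wedge4p$ and $q_k''=(q_k-4p)_+$. By Lemma~\ref{lem:h}(b) and (c),
\begin{equation}\label{eq:trunc}
\E q_k''\le\frac{16\eta}n,\qquad\Var(q_k')\le\frac{36p^2L}n.
\end{equation}

\medskip\noindent{\it Step 4: the term $V$.}
We have $q_k^2\le4pq_k+q_k''$, and $\E\psi(q_kq_l)\le\psi(p^2)$ by Jensen's inequality. Inequality \eqref{eq:remove} applies to every summand of $V$. Therefore
\begin{equation}\label{eq:V}
\E[wV]\le\beta\,(4\lambda p+16\eta+8\lambda\eta)\le C\beta\eta\,(1\vee\lambda).
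\end{equation}

\medskip\noindent{\it Step 5: the conditional mean.}
Put $T=\sum_k(q_k'-\E q_k')$, so that
$$
\Lambda-\lambda=T+\sum_k(q_k''-\E q_k'')-|S|p.
$$
By \eqref{eq:remove} with $\phi=q_k''$ and by \eqref{eq:trunc}, $\E[w\,|\Lambda-\lambda-T|]\le\beta(32\eta+2p)$.

The variable $T/(4p)$ is a sum of independent centered variables in $[-1,1]$. Their total variance is at most $3L$, by \eqref{eq:trunc}. From $e^s\le1+s+s^2$ for $|s|\le1$ we get $\E e^{|T|/(4p)}\le2e^{3L}$. Take $y=3L+\log(n/p^2)>0$ and use $s\le y+e^{s-y}$ with $s=|T|/(4p)$. Since $w\le1$, $\E w\le\beta$ and $p^2/n\le\beta$,
$$
\E[w|T|]\le4p\Bigl(\beta y+\frac{2p^2}n\Bigr)\le4p\beta(y+2).
$$
Finally, $n/p^2=\lambda/p^3$, so $y\le6L+\log\lambda\le7L(1\vee\sqrt\lambda)$. Thus
\begin{equation}\label{eq:mean}
\E\bigl[w\,|\Lambda-\lambda|\bigr]\le C\beta\eta\,(1\vee\sqrt\lambda).
\end{equation}
Combining \eqref{eq:DS}, \eqref{eq:V} and \eqref{eq:mean} proves \eqref{eq:target}.
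\end{proof}

\section{Proof of Proposition~\ref{pro:tail}}\label{app:tail}

\begin{proof}
We use the familiar splitting into a normal part and one large summand; see \cite{N1979}. Let $m=n-1$ and let $Y_1,\dots,Y_m$ be independent copies of $Y$, so that $p=\mP(\sum_kY_k>x\sqrt m)$.

Suppose first that $\lambda=O(1)$. For independent symmetric summands, $\mP(\max_k|Y_k|>y)\le2\mP(|\sum_kY_k|>y)$ \citep[Section~V.5]{F1971}. Hence
$$
1-\bigl(1-\mP(|Y|>x\sqrt m)\bigr)^m\le4p=O(1/n).
$$
As $x\sqrt m\sim\sqrt{2n\log n}$, this gives $G_n(2)=O(1)$. By \eqref{eq:translate}, we may therefore assume in both cases that $\mP(Y>y)=O(y^{-4}\log^2y)$.

Let $B=n^{2/5}$ and $q=\mP(|Y|>B)=O(n^{-8/5}\log^2n)$. Let $\widetilde Y$ have the law of $Y$ given $|Y|\le B$. It is symmetric, $\E|\widetilde Y|^3=O(1)$, and $\E\widetilde Y^2=1+O(n^{-4/5}\log^2n)$. Let $R_r$ be a sum of $r$ independent copies of $\widetilde Y$. We claim that, uniformly for $r\in\{m-1,m\}$ and $1\le v\le2\sqrt{\log n}$,
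\begin{equation}\label{eq:tilt}
\mP(R_r>v\sqrt m)=\overline\Phi(v)\bigl(1+O(v^3/\sqrt n)\bigr).
\end{equation}
To prove this, put $\tau=v/\sqrt m$ and $\kappa(s)=\log\E e^{s\widetilde Y}$. Since $\tau B\to0$, the tilted laws with parameters in $[0,\tau]$ have uniformly bounded third absolute moments, and $\kappa'''=O(1)$ on $[0,\tau]$. Hence $r\kappa(\tau)=v^2/2+O(v^3/\sqrt n)$. Under the tilt with parameter $\tau$, the variable $N=R_r/\sqrt m-v$ has mean $O(v^2/\sqrt n)$ and variance $1+O(v/\sqrt n)$. By the Berry--Esseen theorem, its distribution function is within $O(v^2/\sqrt n)$ of the standard normal one. The function $y\mapsto e^{-vy}\mathbf 1\{y>0\}$ has total variation $2$, so
\begin{align*}
\mP(R_r>v\sqrt m)&=e^{r\kappa(\tau)-v^2}\,\E_\tau\bigl[e^{-vN}\mathbf 1\{N>0\}\bigr]\\
&=e^{-v^2/2+O(v^3/\sqrt n)}\bigl(e^{v^2/2}\overline\Phi(v)+O(v^2/\sqrt n)\bigr).
\end{align*}
Since $e^{v^2/2}\overline\Phi(v)\ge1/(Cv)$, this proves \eqref{eq:tilt}.

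Now write $p=P_0+P_1+P_2$, according to whether none, exactly one, or at least two of the $|Y_k|$ exceed $B$. By \eqref{eq:tilt} and \eqref{eq:normal},
$$
nP_0=n(1-q)^m\,\mP(R_m>x\sqrt m)=n\overline\Phi(x)+O(n^{-1/3}).
$$
Also $nP_2\le n^3q^2=O(n^{-1/5}\log^4n)$. With $Y$ independent of $R_{m-1}$,
$$
nP_1=nm(1-q)^{m-1}\,\mP\bigl(|Y|>B,\ Y+R_{m-1}>x\sqrt m\bigr).
$$
For large $n$ the last event contains $\{Y>2\sqrt{n\log n},\ R_{m-1}\ge0\}$, and so $nP_1\ge\frac14G_n(2)$. On the other hand, the event is contained in
$$
\bigl\{Y>\tfrac14x\sqrt m\bigr\}\cup\bigl\{|Y|>B,\ R_{m-1}>\tfrac34x\sqrt m\bigr\}.
$$
By \eqref{eq:tilt}, $\mP(R_{m-1}>\frac34x\sqrt m)=n^{-9/16+o(1)}$. Therefore
$$
nP_1\le G_n(\tfrac14)+n^{2-8/5-9/16+o(1)}=G_n(\tfrac14)+o(n^{-1/10}).
$$
Adding the three contributions to $\lambda=np$ completes the proof.
\end{proof}

\end{document}
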